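# On the value of personalization in social networks with strong confirmation bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much faster can personal recommendations move a social network than one message sent to everybody? We answer this question for the confirmation-bias model of Grünter, Johansson, and Fontan, extended to strongly connected directed networks and heterogeneous agents. Our sharp results assume neutral initial opinions and sensitivities that are large compared with two connectivity parameters, both logarithmic in the network size on bounded-degree expanders. In this regime we determine the minimum steering time, including its leading constant, over all broadcast policies and over all targeted policies. An open-loop square-root ramp, whose rate solves a convex program, is an asymptotically optimal broadcast. Its rate can be learned from a few yes/no polls of one agent. For a common social weight, the targeted time is proportional to a harmonic mean of the sensitivities, whereas the broadcast time has the order of the largest one. If agents share a stubbornness towards neutrality, the same two rates determine how far opinions can ever be moved. The connectivity condition cannot be dropped: on large dense networks, overshooting and retreating can beat the ramp.

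## I. Introduction

A platform can show each user a different message, while a newspaper or a public campaign shows the same message to all. The difference matters when people discount messages that are far from their beliefs. A common message must then be moderate enough for the most closed-minded listeners, and these listeners also influence their neighbors. Quantifying the resulting loss tells us how much power personalization gives to a recommender.

Grünter, Johansson, and Fontan [1] introduced a model in which this question can be posed. It combines DeGroot averaging [2] with a Gaussian version [3] of bounded confidence [4]. For identical agents, they showed that a constant broadcast can create a stable consensus far from the target, and that a greedy targeted policy is optimal and reaches the target. They left heterogeneous and stubborn agents for future work. Their two policies differ both in being personal and in being time-varying. To isolate the value of personalization, one needs the best *time-varying* broadcast. The monotonicity argument of [1] does not apply to it, because a message that is better for one agent can be worse for another.

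Optimal control through one common message is known to be difficult. Hegselmann et al. [5] could not solve all instances of a bounded-confidence campaign with eleven agents and at most ten periods. For homogeneous Hegselmann–Krause dynamics, Chatterjee et al. [6] found the worst-case order of the steering time, and Kurz [7] bounded the controlled convergence time. Gradual nudging policies were designed by Chen and Zaman [8], and agent-specific messages were studied in [9]. The value of targeting has also been examined for seeding [10] and for exposure to a common message [11]. The failure to track an input that moves too fast is known as rate-induced tipping [12], and cascades of such failures were observed in networks in [13]. To our knowledge, none of these works determines the leading constant of the optimal time, over all common-message policies, for a heterogeneous network with confirmation bias.

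This work makes three contributions. First, for sensitivities that are large compared with a weighted diameter, we prove a speed limit that no broadcast can exceed for any agent. From a neutral or positive consensus, a square-root ramp attains it up to a vanishing error. Second, we describe what happens without the diameter condition. From neutral opinions and for large sensitivities, abandoning agents and collecting them later can gain at most an explicit head start for the population as a whole, and this head start is attained. Finally, when the sensitivities are also large compared with the mixing time, we obtain the asymptotically exact value of personalization. It is expressed in time and, for agents with a common stubbornness, in attainable opinion.

Section II introduces the model. Section III treats broadcast policies, and Section IV compares them with targeted policies. Section V gives an example, and Section VI concludes.

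*Notation:* $\mathbf 1$ is the all-ones vector and $e_k$ is the $k$th unit vector. Inequalities, absolute values, and squares of vectors are taken component-wise. We write $\operatorname{osc}(y)=\max_i y_i-\min_i y_i$, and $f\sim g$ if $f/g\to1$.

## II. Model and Problem Formulation

Consider $n\ge2$ agents and an irreducible row-stochastic matrix $W=[w_{ij}]$. Opinions $x_i$ and recommendations $u_i$ lie in $[-1,1]$, and

$$
x_i(t+1)=a_i\,(Wx(t))_i+b_i\,\psi_i(x_i(t),u_i(t)),\qquad \psi_i(x,u)=u\,G_i\big(\alpha_i(u-x)^2\big). \tag{1}
$$

Here $a_i$ is the social weight, $b_i=1-a_i$, and $\alpha_i>0$ is the sensitivity. We put $A=\operatorname{diag}(a_i)$, $\alpha^-=\min_i\alpha_i$, and $\alpha^+=\max_i\alpha_i$.

**Assumption 1.** There is a fixed $\kappa\in(0,1/2]$ such that $a_i,b_i\ge\kappa$ for all $i$. Moreover,

$$
\max\{0,1-y\}\le G_i(y)\le(1+2y)^{-1/2},\qquad y\ge0. \tag{2}
$$

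This assumption holds throughout, and it makes $[-1,1]^n$ invariant. It covers the Gaussian $e^{-y}$, the heavy-tailed $1/(1+y)$, and the compactly supported $\max\{0,1-y\}$. The model of [1] is the Gaussian case with symmetric $W$ and identical agents. As in [1], a rejected recommendation contributes the neutral opinion $0$. The Appendix derives four properties (P1)–(P4) from (2). Constants $C$, $C_1$, and those in $O(\cdot)$ depend only on $\kappa$.

A *targeted* policy is any input sequence. A *broadcast* policy has $u_i(t)=u(t)$ for all $i$. Since (1) is deterministic, bounds over all sequences also cover feedback policies with full information. For $\theta\in(0,1)$, let $T_{\rm B}(\theta)$ and $T_{\rm P}(\theta)$ be the least times at which a broadcast and a targeted policy, respectively, can achieve $x(t)\ge\theta\mathbf 1$ from $x(0)=0$.

Two network parameters enter the error terms. For $\omega>0$, let $\delta_\omega$ be the diameter of the directed graph with an edge $j\to i$ whenever $w_{ij}\ge\omega$. It is infinite if that graph is not strongly connected. The *weighted diameter* is

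$$
\Lambda=\min_{\omega>0}\ \delta_\omega/\omega . \tag{3}
$$

Next, the matrix $Q=AW+I-A$ is row-stochastic and primitive. Let $\pi$ be its stationary distribution. The *mixing time* $\tau$ is the least $k$ such that $\operatorname{osc}(Q^ky)\le\frac12\operatorname{osc}(y)$ for all $y$. Both parameters are finite. They grow logarithmically in $n$ on regular expanders of fixed degree with uniform weights.

We ask: (i) how fast a broadcast can move the network; (ii) what the recommender must know to attain that speed; and (iii) how much is gained by targeting.

## III. Time-varying broadcast recommendations

### A. The critical rate and the ramp

Define the *critical rate*

$$
v_{\rm B}=\max_{v\in\mathbb R,\ D\in\mathbb R^n}\big\{v:\ D_i\ge a_i(WD)_i+b_i\alpha_iD_i^2+v\ \text{ for all } i\big\}. \tag{4}
$$

The variable $D_i$ is a rescaled lag of agent $i$ behind the message. The three terms on the right are the lag inherited from neighbors, the lag caused by partial rejection, and the advance of the message. For a positive probability vector $p$, put

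$$
q=(I-AW)^\top p,\qquad J(p)=\sum_i\frac{q_i^2}{4b_i\alpha_ip_i}. \tag{5}
$$

**Lemma 1 (Duality).** The maximum in (4) is attained, and $\kappa/(4\alpha^+)\le v_{\rm B}\le1/(4\kappa\alpha^+)$. Every feasible pair with $v>0$ satisfies $v\le D_i\le1/(\kappa\alpha_i)$. Moreover, $v_{\rm B}=\min_pJ(p)$, and some minimizer has $q\ge0$.

*Proof.* The pair $D=\mathbf 1/(2\alpha^+)$, $v=\kappa/(4\alpha^+)$ is feasible. If $v>0$, the constraint at a smallest entry of $D$ gives $b_iD_i\ge v$, so $D\ge v\mathbf 1$. Then $D_i\ge b_i\alpha_iD_i^2+v$ for all $i$. This yields the upper bounds, and attainment follows by compactness.

For a probability vector $p$ of multipliers, the Lagrangian of (4) is $\sum_i(q_iD_i-p_ib_i\alpha_iD_i^2)$. If $p>0$, its maximum over $D$ is $J(p)$, so $v_{\rm B}\le J(p)$.

The program is convex and strictly feasible. By Slater's theorem [14, Ch. 5], there is a probability vector $p$ for which the Lagrangian has maximum $v_{\rm B}$, attained at an optimal $D$. Stationarity gives $q_i=2p_ib_i\alpha_iD_i\ge0$. If $p_i=0$, then $0=q_i=-\sum_jp_ja_jw_{ji}$, so $p_j=0$ whenever $w_{ji}>0$. Irreducibility would force $p=0$. Hence $p>0$ and $J(p)=v_{\rm B}$. ∎

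Each feasible pair yields an open-loop policy that reaches the target.

**Theorem 1 (Square-Root Ramp).** Let $(D,v_0)$ be feasible in (4) with $v_0>0$. Let $\xi\in[0,1]$, $\ell>0$, and $0<v\le v_0/(1+\|D\|_\infty/\ell^2)$. Consider

$$
u(t)=\min\{1,\ r_t-\ell\},\qquad r_t=\sqrt{(\xi+\ell)^2+2vt}. \tag{6}
$$

If $\|x(0)-\xi\mathbf 1\|_\infty\le v/r_0$, then $|x_i(t)-u(t)|\le D_i/r_t$ for all $i$ and $t$. In particular, $x(t)\to\mathbf 1$. For $x(0)=\xi\mathbf 1$, the parameters can be chosen so that, for all $i$ and $t$,

$$
x_i(t)\ge\min\Big\{1,\sqrt{\xi^2+2v_{\rm B}t}\Big\}-\frac2\kappa(\alpha^-)^{-1/3}. \tag{7}
$$

*Proof.* Put $d(t)=u(t)\mathbf 1-x(t)$. Whenever $u(t)\ge0$, the bounds $0\le1-G_i(y)\le y$ give

$$
|u(t)-x_i(t+1)|\le a_i(W|d(t)|)_i+b_i\alpha_i\,u(t)\,d_i(t)^2. \tag{8}
$$

The tracking bound holds at $t=0$ because $D_i\ge v$. Suppose $|d(t)|\le D/r_t$. Since $u(t)\le r_t$, the right side of (8) is at most $(D_i-v_0)/r_t$. Also, $0\le u(t+1)-u(t)\le r_{t+1}-r_t\le v/r_t$, and

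$$
\frac{D_i}{r_t}-\frac{D_i}{r_{t+1}}\le\frac{\|D\|_\infty\,v}{\ell^2r_t}\le\frac{v_0-v}{r_t}.
$$

Therefore $|d_i(t+1)|\le(D_i-v_0+v)/r_t\le D_i/r_{t+1}$.

For (7), let $\ell=(\alpha^-)^{-1/3}$. The claim is trivial if $\ell>1$. Otherwise, take an optimal $D$, so that $\|D\|_\infty\le\ell^3/\kappa$, and take $v=v_{\rm B}/(1+\ell/\kappa)$. Replacing $v_{\rm B}$ by $v$ costs at most $\ell/(2\kappa)$, the shift in (6) costs at most $\ell$, and the lag costs at most $\ell^2/\kappa$. The sum is at most $2\ell/\kappa$. ∎

**Remark 1.** The message $u=0$ multiplies $\|x\|_\infty$ by at most $1-\kappa$. For $\xi=0$ and $\ell,v\le1$, sending it $\lceil\kappa^{-1}\ln(1/v)\rceil$ times establishes the initial condition of Theorem 1. We call this a *reset*. Thus one open-loop broadcast steers every initial state to $\mathbf 1$.

### B. A speed limit for all broadcast policies

We now bound arbitrary broadcasts, including those that oscillate or abandon some agents. Write

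$$
g_i(t)=G_i\big(\alpha_i(u(t)-x_i(t))^2\big),\qquad \gamma(t)=\min_ig_i(t),
$$

$$
M(t)=\max_i|x_i(t)|,\qquad m(t)=\min_i|x_i(t)|,\qquad \sigma=(\alpha^-)^{-1/2}.
$$

Properties (P2) and (P3) imply

$$
M(t+1)^2\le M(t)^2+\sigma^2/2, \tag{9}
$$

$$
M(t)-m(t)\le\sqrt2\,\sigma/\gamma(t), \tag{10}
$$

$$
m(t+1)\le\big(1-\kappa(1-\gamma(t))\big)M(t)+\sigma . \tag{11}
$$

For (11), apply (P2) to an agent with $g_i=\gamma$. Here and below, a bound with a zero denominator is read as $+\infty$.

The first lemma uses the multipliers of (4) to build a storage function. This idea is familiar from economic model predictive control [15].

**Lemma 2 (Energy Bound).** Let $p$ be a positive probability vector with $q\ge0$, and let $E(t)=\sum_ip_ix_i(t)^2$. Every broadcast satisfies

$$
E(t+1)-E(t)\le\sum_{i:\,q_i>0}\frac{q_i^2}{2b_i\alpha_ip_i\,g_i(t)^2}. \tag{12}
$$

For the minimizer in Lemma 1, the right side is at most $2v_{\rm B}/\gamma(t)^2$.

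*Proof.* By convexity, $x_i(t+1)^2\le a_i(Wx^2)_i+b_iu^2g_i^2$, with the right side evaluated at time $t$. Since $\sum_iq_i=\sum_ip_ib_i$,

$$
E(t+1)-E(t)\le\sum_i\big[q_i(u^2-x_i^2)-p_ib_iu^2(1-g_i^2)\big].
$$

Put $y_i=u(u-x_i)$. Then $u^2-x_i^2\le2y_i$, and (P1) gives $u^2(1-g_i^2)\ge2\alpha_ig_i^2y_i^2$. Each summand is therefore at most $2q_iy_i-2p_ib_i\alpha_ig_i^2y_i^2$. Maximizing over $y_i$ proves (12). ∎

Lemma 2 controls steps at which everybody nearly accepts the message. The main difficulty is to rule out a gain from the other steps. Fix $\eta\in(0,1/4]$. Call step $t$ *accepted* if $\gamma(t)\ge1-\eta$, and *rejected* otherwise. The next lemma shows that rejection cannot last long without a collapse of all opinions.

**Lemma 3 (Rejection Cascade).** There is a constant $C_1$ with the following property. Let $L=\lceil C_1\Lambda\eta^{-4}\rceil$ and $\alpha^-\ge L/\eta$. Under any broadcast, every interval $\mathcal I$ of $L$ consecutive steps on which $M(t)\ge\eta$ contains an accepted step.

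*Proof.* Suppose all steps in $\mathcal I$ are rejected. Let $\omega$ attain (3), and put

$$
c=\kappa\eta^2/48,\qquad \zeta=\kappa\omega c/2 .
$$

For large $C_1$ we have $\alpha^-c\zeta\ge2$. This implies $\alpha^-\eta\zeta\ge8$ and $\alpha^-\eta^4\ge2$.

Let $\Delta(t)=\max\{0,M(t)-M(t+1)\}$. On $\mathcal I$, (P3) gives $|\psi_i|\le M+1/(4\alpha^-\eta)$. The increases of $M$ over $\mathcal I$ therefore total at most $1$, and so $\sum_{t\in\mathcal I}\Delta(t)\le2$. Call a step a *retreat* if $\Delta(t)>\kappa c/2$. There are at most $4/(\kappa c)$ retreats in $\mathcal I$.

Let $z_i(t)=M(t)-|x_i(t)|\ge0$, and call agent $i$ *lost* if $z_i\ge c$. From (1),

$$
z_i(t+1)\ge a_i(Wz(t))_i+b_i\big(M(t)-|\psi_i|\big)-\Delta(t). \tag{13}
$$

We establish three facts about steps in $\mathcal I$.

*(a) A step that is not a retreat leaves some agent lost.* Some agent has $g_i<1-\eta$. By (P2), it satisfies $M-|\psi_i|\ge\eta^2-(2\alpha^-)^{-1/2}\ge\eta^2/2$. Hence (13) gives $z_i(t+1)\ge24c-c\ge c$.

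*(b) If $y\in[\zeta,c]$, $z_i(t)\ge y$, and $\Delta(t)\le\kappa y/2$, then $z_i(t+1)\ge\min\{c,2y\}$.* Apply (13) to an agent $j$ with $z_j(t+1)=0$. This gives $|u|\ge|\psi_j|\ge M-\Delta/\kappa\ge M-y/2$. Thus $|u-x_i|\ge y/2$, and (P4) applies. It yields

$$
b_i(M-|\psi_i|)\ge\frac{\kappa\eta}{24}\min\{1,\alpha^-y^2\}\ge2c\min\{1,\alpha^-y^2\}\ge\min\{2c,4y\}.
$$

Subtracting $\Delta\le y\le c$ in (13) proves (b). With $y=c$, it shows that a lost agent stays lost until the next retreat.

*(c) Let $H=\lceil18/(\kappa\zeta)\rceil$. If $j$ is lost and $w_{ij}\ge\omega$, then $i$ is lost after the next $H$ steps, provided that none of them is a retreat.* Call $t\in\mathcal I$ *calm* if

$$
\Delta(t+k)\le\kappa2^k\zeta/4\quad\text{for all } k\ge0 \text{ with } t+k\in\mathcal I .
$$

Since $\sum\Delta\le2$, the number of times that are not calm is at most $\sum_{k\ge0}8/(\kappa2^k\zeta)=16/(\kappa\zeta)$. After at most that many steps we reach a calm time $t$, at which $j$ is still lost. By (13),

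$$
z_i(t+1)\ge\kappa\omega c-\frac1{4\alpha^-\eta}-\Delta(t)\ge2\zeta-\frac\zeta2-\frac\zeta2=\zeta .
$$

Calmness and the absence of retreats allow us to iterate (b). We obtain $z_i(t+k)\ge\min\{c,2^{k-1}\zeta\}$ for $k\ge1$. Agent $i$ is therefore lost at $k=\lceil c/\zeta\rceil\le2/(\kappa\zeta)$, and it stays lost. This proves (c).

By (a)–(c), after $1+\delta_\omega H$ consecutive steps without a retreat every agent would be lost. This is impossible, because some agent always has $z_i=0$. Consequently,

$$
L\le\Big(\frac4{\kappa c}+1\Big)(\delta_\omega H+1)=O(\Lambda\eta^{-4}).
$$

The implied constant does not depend on $C_1$, so a large $C_1$ gives a contradiction. ∎

We can now prove the main result.

**Theorem 2 (Broadcast Speed Limit).** There is a constant $C$ such that, if $\varepsilon\in(0,1]$ and $\alpha^-\ge C\Lambda\varepsilon^{-7}$, then every broadcast policy and every initial state satisfy

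$$
\|x(t)\|_\infty\le\sqrt{\|x(0)\|_\infty^2+2v_{\rm B}t}+\varepsilon\qquad\text{for all } t\ge0. \tag{14}
$$

*Proof.* Let $\eta=\varepsilon/5$ and take $L$ from Lemma 3. Choose $C$ so that $L\sigma^2\le\kappa\eta^3$ and $5\sigma\le\kappa\eta^2$. Then Lemma 3 applies. Define $E$ with the minimizer in Lemma 1, and put

$$
\rho(t)^2=\max\{M(0)^2,4\eta^2\}+\frac{2v_{\rm B}t}{(1-\eta)^2}.
$$

Call $0$ and all accepted times *checkpoints*. At an accepted time, (10) gives $M\le m+2\sigma$, and we always have $m^2\le E\le M^2$. Hence, at any checkpoint, $E\le\rho^2$ implies $M\le\rho+2\sigma$.

Suppose $t\ge1$ and $M(t)\ge2\eta$, and let $t'$ be the last checkpoint before $t$. Then $t-t'\le L$. Indeed, if $t>L$, then (9) gives $M\ge\eta$ at the preceding $L$ steps, and Lemma 3 provides an accepted one. If moreover $E(t')\le\rho(t')^2$, then (9) and $\rho\ge2\eta$ give

$$
M(k)\le\rho(t')+2\sigma+\frac{L\sigma^2}{8\eta}\le\rho(t')+2\sigma+\kappa\eta^2,\qquad t'\le k\le t. \tag{15}
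$$

We show by induction that $E(t)\le\rho(t)^2$ at every checkpoint. This is clear if $t=0$ or $M(t)<2\eta$. If step $t-1$ is accepted, it follows from Lemma 2. In the remaining case, step $t-1$ is rejected and step $t$ is accepted. Then (10), (11), and (15) give

$$
M(t)\le(1-\kappa\eta)\big(\rho(t')+2\sigma+\kappa\eta^2\big)+3\sigma\le\rho(t')-\kappa\eta^2+5\sigma\le\rho(t').
$$

This completes the induction.

For arbitrary $t\ge1$, either $M(t)<2\eta$ or (15) applies. In both cases $M(t)\le\rho(t)+\eta$. Let $S$ be the square root in (14). We may assume $S\le1$, and then $\rho(t)\le2\eta+S/(1-\eta)\le S+4\eta$. ∎

From a consensus $\xi\mathbf 1$ with $\xi\ge0$, Theorems 1 and 2 match up to $O((\Lambda/\alpha^-)^{1/7})$. Within this error, one open-loop ramp is optimal for every agent and every horizon simultaneously. A recommender interested in only one agent is still held back by the most sensitive agent in the network.

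### C. Arbitrary networks

Without a condition on $\Lambda$, two bounds remain valid for the population as a whole.

**Theorem 3 (Bounds on Every Network).** Let $x(0)=0$ and $\bar a=\max_ia_i$.

(i) There is a constant $C$ such that, if $\varepsilon\in(0,1]$ and $\alpha^-\ge C\varepsilon^{-4}$, every broadcast satisfies $\min_i|x_i(t)|\le\sqrt{\bar a^2+2v_{\rm B}t}+\varepsilon$ for all $t$.

(ii) If $\alpha^+\ge1$ and $1-\kappa^2/8\le\theta<1$, then, with no condition on $\alpha^-$,

$$
\frac{\kappa^2\alpha^+}{8}\le T_{\rm B}(\theta)\le\Big\lceil\frac{16\,\alpha^+}{\kappa(1-\theta)^2}\Big\rceil .
$$

*Proof.* (i) Let $\eta=\varepsilon/5$ and $\sigma'=2\sigma/\eta$, and choose $C$ so that $3\sigma'\le\kappa^2\eta$. Call step $t$ *ignored* if $\gamma(t)<\eta$. After an ignored step, $m(t+1)\le\bar a+\eta$. At any other step, $M(t)-m(t)\le\sigma'$ by (10).

Define $E$ as in Theorem 2, and put $\rho(t)^2=(\bar a+2\eta)^2+2v_{\rm B}t/(1-\eta)^2$. We claim that $E(t)\le\rho(t)^2$ whenever $t$ is not ignored. This holds at $t=0$, and the inductive step has three cases.

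- If $t-1$ is ignored, then $M(t)\le\bar a+\eta+\sigma'\le\rho(t)$.
- If $t-1$ is accepted, Lemma 2 applies.
- Otherwise, (11) and $\rho\ge\kappa$ give $M(t)\le(1-\kappa\eta)(\rho(t-1)+\sigma')+2\sigma'\le\rho(t-1)$.

Now let $t\ge1$ be arbitrary. Either $t-1$ is ignored, or (9) gives $M(t)\le\rho(t-1)+2\sigma'$. In both cases $m(t)\le\rho(t)+\eta$, and we conclude as in Theorem 2.

(ii) Choose $k$ with $\alpha_k=\alpha^+$, and let $p^\top=e_k^\top(I-AW)^{-1}/Z$, where $Z$ normalizes $p$. The Neumann series shows that $p>0$, $Z\le1/\kappa$, and $p_k\ge1/Z$. Also $q=e_k/Z$, so $\kappa\le q_k\le p_k$.

Suppose $x(T)\ge\theta\mathbf 1$. Let $t_0\le T$ be the time just after the last step before $T$ with $g_k<1/2$, or $0$ if there is none. Then $|x_k(t_0)|\le1-\kappa/2$, so $1-E(t_0)\ge p_k\kappa/2$. On the other hand, $1-E(T)\le\kappa^2/4\le p_k\kappa/4$. By (12), each step in between increases $E$ by at most $2p_k/(\kappa\alpha^+)$. Hence $T\ge\kappa^2\alpha^+/8$.

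For the upper bound, apply Theorem 1 with $D=\mathbf 1/(2\alpha^+)$, $v_0=2v=\kappa/(4\alpha^+)$, $\xi=0$, and $\ell=1$. At the stated time, $r_t\ge2/(1-\theta)$. Thus $u(t)=1$ and every lag is below $1-\theta$. ∎

The head start $\bar a$ in part (i) can be realized by overshooting and then retreating.

**Lemma 4 (Overshooting on Dense Networks).** Let $W=\mathbf 1\mathbf 1^\top/n$, $a_i=a=1-b$, and $\alpha_1=\dots=\alpha_{n-1}=\alpha\le\alpha_n$. Put $r=\min\{1,\sqrt{bn/(8\alpha)}\}$ and $h=1/(2\alpha r)$. Whatever the value of $\alpha_n$, a broadcast takes $x(0)=0$ to a consensus $\xi\mathbf 1$ with $\xi\ge a(1-1/n)(r-h)$ in at most $8\alpha/b+2$ steps.

*Proof.* Use $u(t)=\min\{r,bht/4\}$, which keeps $0\le x_i(t)\le u(t)$. Suppose the first $n-1$ agents have lag at most $h$. By (8) and $r/n\le bh/4$, their next lags are at most

$$
a(h+r/n)+bh/2+bh/4\le h .
$$

After $\lceil8\alpha r^2/b\rceil$ steps their opinions are therefore at least $r-h$. One message $u=0$ then moves every agent to $a$ times the mean opinion. ∎

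In this example $\Lambda=n$. Let $\alpha\to\infty$ and $\alpha_n/\alpha\to\infty$, with $n/\alpha$ tending to any positive constant. Then $v_{\rm B}t\to0$ throughout the maneuver, while $\xi$ stays bounded away from zero. Hence no fixed value of $\alpha^-/\Lambda$ makes the error in (14) vanish. If $n\ge8\alpha/b$, then $\xi\to a$, and continuing with (7) attains Theorem 3(i) asymptotically.

### D. Robust broadcast policy

The robust policy of [1] is tuned to the largest possible sensitivity, at a cost in speed. The speed limit lets us almost eliminate such a cost, because a short campaign of small amplitude reveals whether a rate is feasible.

**Theorem 4 (Learning the Critical Rate).** For each $\varepsilon\in(0,1/10]$ there are a constant $K$ and a broadcast policy, both depending only on $\varepsilon$ and $\kappa$, with the following properties whenever $\alpha^-\ge K\Lambda$. The policy observes only the answers to $O(\varepsilon^{-1}\log\alpha^+)$ threshold questions about the opinion of agent 1. From every initial state, $x(t)\to\mathbf 1$, and

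$$
x(t)\ge(1-\varepsilon)\mathbf 1\qquad\text{for all } t\ge\frac{1+C\varepsilon}{2v_{\rm B}} .
$$

*Proof.* Put $\beta=1+\varepsilon$, $\ell=\varepsilon^3$, $\nu_k=\ell\beta^{-k}$, $N_k=\lceil\varepsilon^2/(2\nu_k)\rceil$, and $y_k=\sqrt{2\nu_kN_k}\in[\varepsilon,2\varepsilon]$. In trial $k=0,1,\dots$, reset to $\|x\|_\infty\le\nu_k$ and run (6) with $\xi=0$ and $v=\nu_k$ for $N_k$ steps. Then ask whether $x_1\ge y_k-2\ell$.

Choose $K$ so that Theorem 2 holds with error $\ell$ and an optimal $D$ has $\|D\|_\infty\le\varepsilon\ell^2$. In particular, $v_{\rm B}<\nu_0$. If $\nu_k\le v_{\rm B}/\beta$, Theorem 1 shows that the answer is yes. Conversely, a yes and Theorem 2 imply

$$
y_k-2\ell\le\nu_k+y_k\sqrt{v_{\rm B}/\nu_k}+\ell ,
$$

and hence $v_{\rm B}/\nu_k\ge(1-4\varepsilon^2)^2\ge1/\beta$. At the first yes, therefore, $v_{\rm B}/\beta^2\le\nu_k\le\beta v_{\rm B}$.

Now reset once more and run (6) forever with $v=\nu_k/\beta^2\in[v_{\rm B}/\beta^4,\,v_{\rm B}/\beta]$. Theorem 1 applies. It gives convergence, and it gives $x\ge(1-\varepsilon)\mathbf 1$ from $\lceil(1+2\ell)/(2v)\rceil$ steps onward.

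There are $O(\varepsilon^{-1}\log(1/v_{\rm B}))$ trials, and $\sum_{j\le k}\varepsilon^2/(2\nu_j)=O(\varepsilon/v_{\rm B})$. Resets and rounding add $O(\varepsilon^{-1}\log^2(1/v_{\rm B}))$ steps, which is at most $\varepsilon/v_{\rm B}$ for large $K$. ∎

## IV. The value of targeted recommendations

### A. Gain in time

The rate of targeted recommendations is the function $J$ evaluated at $\pi$. Since $((I-AW)^\top\pi)_i=b_i\pi_i$, this is

$$
v_{\rm P}=J(\pi)=\sum_i\frac{\pi_ib_i}{4\alpha_i}.
$$

**Theorem 5 (Targeted Speed).** Let $x(0)=0$. Every targeted policy satisfies $\|x(t)\|_\infty^2\le2v_{\rm P}t+\tau/\alpha^-$. Some targeted policy satisfies, for all $i$ and $t$,

$$
x_i(t)\ge\min\{1,\sqrt{2v_{\rm P}t}\}-3\sqrt{\tau/\alpha^-}.
$$

*Proof.* The matrix $Q$ does not increase $\operatorname{osc}$. By the definition of $\tau$, any vectors $f_k$ therefore satisfy

$$
\sum_{k\ge0}\operatorname{osc}(Q^kf_k)\le2\tau\sup_k\operatorname{osc}(f_k). \tag{16}
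$$

Let $h_i=b_i/(2\alpha_i)$, so that $\pi^\top h=2v_{\rm P}$. Convexity and (P3) give

$$
x(t+1)^2\le Q\,x(t)^2+h. \tag{17}
$$

Each entry of $Q^kh$ is at most $2v_{\rm P}+\operatorname{osc}(Q^kh)$. Iterating (17) and using (16) proves the upper bound.

For the lower bound, (2) shows that, if $0\le x_i\le u_i\le r$ and $d=u_i-x_i$, then

$$
d-r\alpha_id^2\le\psi_i-x_i\le d. \tag{18}
$$

Put $\ell^2=2\tau/\alpha^-$ and $r_t=\sqrt{\ell^2+2v_{\rm P}t}$. Use $u_i=x_i+1/(2\alpha_ir_t)$ while $r_t\le1$, and $u_i=x_i$ afterwards. The upper bound gives $r_t^2-\|x(t)\|_\infty^2\ge1/\alpha^-$. Hence $u_i\le r_t$, and the policy is admissible.

While $r_t\le1$, (18) shows that $x$ stays nonnegative and that $\pi^\top x$ increases by at least $v_{\rm P}/r_t\ge r_{t+1}-r_t$. Afterwards $\pi^\top x$ is constant. Thus $\pi^\top x(t)\ge\min\{1,r_t\}-\ell$.

Finally, $x(t+1)=Qx(t)+f(t)$ with $0\le f_i(t)\le1/(2\alpha^-\ell)$. By (16), $\operatorname{osc}(x(t))\le\ell/2$, and the claim follows. ∎

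We now compare the two kinds of recommendations. Write $\langle f\rangle=\sum_i\pi_if_i$.

**Theorem 6 (Value of Personalization).** Fix $\kappa$ and $\theta\in(0,1)$. Along any sequence of systems with $\alpha^-/(\Lambda+\tau)\to\infty$,

$$
T_{\rm B}(\theta)\sim\frac{\theta^2}{2v_{\rm B}},\qquad T_{\rm P}(\theta)\sim\frac{\theta^2}{2v_{\rm P}},\qquad \frac{T_{\rm B}(\theta)}{T_{\rm P}(\theta)}\sim\frac{v_{\rm P}}{v_{\rm B}}=\frac{J(\pi)}{\min_pJ(p)} .
$$

For every system with a common social weight $a_i=a$,

$$
\max\{\langle\alpha\rangle,\ (1-a)\alpha^+\}\,\langle1/\alpha\rangle\ \le\ \frac{v_{\rm P}}{v_{\rm B}}\ \le\ \alpha^+\langle1/\alpha\rangle , \tag{19}
$$

and $v_{\rm P}=v_{\rm B}$ if and only if all sensitivities are equal.

*Proof.* Both rates tend to zero, so rounding times to integers is negligible. The asymptotics then follow from Theorems 1, 2, and 5.

Let $a_i=a=1-b$. Then $\pi^\top W=\pi^\top$ and $v_{\rm P}=b\langle1/\alpha\rangle/4$. The choice $D=\mathbf 1/(2\alpha^+)$ gives $v_{\rm B}\ge b/(4\alpha^+)$, which is the upper bound in (19).

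Now let $D$ be optimal. Its smallest entry is at least $v_{\rm B}/b$. Hence

$$
D_i\ge v_{\rm B}/b+b\alpha_iD_i^2\ge2D_i\sqrt{v_{\rm B}\alpha_i},
$$

so $v_{\rm B}\le1/(4\alpha^+)$. Next, the inequality $D_j/D_i^2\ge2/D_i-1/D_j$ and stationarity give $\langle WD/D^2\rangle\ge\langle1/D\rangle$. Dividing the constraints in (4) by $D_i^2$ and averaging, we obtain

$$
b\langle\alpha\rangle\le\big\langle b/D-v_{\rm B}/D^2\big\rangle\le\frac{b^2}{4v_{\rm B}} .
$$

These two estimates prove the lower bound in (19). The last claim follows because $\langle\alpha\rangle\langle1/\alpha\rangle>1$ unless the sensitivities are equal. ∎

Neither $n$ nor $\alpha^+/\alpha^-$ needs to stay bounded in Theorem 6. With a common social weight, the gain comes entirely from heterogeneity. Up to the factor $1-a$, it is the largest sensitivity divided by the $\pi$-weighted harmonic mean.

### B. Gain in reach for stubborn agents

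Suppose that agents give weight $s\in(0,1)$ to their initial opinion $x(0)=0$, as in the Friedkin–Johnsen model [16]. The right side of the update in (1) is then multiplied by $1-s$. Let $\Theta_{\rm B}$ and $\Theta_{\rm P}$ be the suprema of $\min_ix_i(t)$ over all times and over all broadcast and targeted policies, respectively. The rates $v_{\rm B}$ and $v_{\rm P}$ keep their previous definitions.

**Theorem 7 (Attainable Opinions).** Along any sequence of systems with fixed $\kappa$, arbitrary $s\in(0,1)$, and $\alpha^-/(\Lambda+\tau)\to\infty$,

$$
\Theta_{\rm B}=\min\{1,\sqrt{v_{\rm B}/s}\}+o(1),\qquad \Theta_{\rm P}=\min\{1,\sqrt{v_{\rm P}/s}\}+o(1).
$$

*Proof. Upper bounds.* Inequalities (9)–(11) and Lemma 3 use the dynamics only through $|x_i(t+1)|\le a_i(W|x|)_i+b_i|\psi_i|$, so they remain valid. At an accepted step, Lemma 2 becomes

$$
E(t+1)\le(1-s)^2\big(E(t)+2v_{\rm B}/(1-\eta)^2\big).
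$$

Since $(1-s)^2(1+2s)\le1$, the induction in Theorem 2 works with the constant $\rho^2=\max\{4\eta^2,\,v_{\rm B}/(s(1-\eta)^2)\}$. It gives $M(t)\le\rho+\eta$ for all $t$, and $\eta$ is arbitrary. For targeted policies, (17) with the factor $(1-s)^2$ gives $\pi^\top x(t)^2\le v_{\rm P}/s$ by induction.

*Lower bounds.* Fix $\varepsilon\in(0,1)$. For the relevant rate $v$, let $r=(1-\varepsilon)\min\{1,\sqrt{v/s}\}$. It suffices to reach $r-o(1)$ when $r\ge\varepsilon$.

For broadcast, raise $u$ from $0$ to $r$ in increments of at most $v_{\rm B}/r-sr>0$. Let $D$ be optimal. If all lags satisfy $|d_i|\le D_i/r$, then by (8) the next ones are at most

$$
(D_i-v_{\rm B})/r+sr+(v_{\rm B}/r-sr)=D_i/r .
$$

Hence all agents reach $r-o(1)$.

For targeting, use $u_i=\min\{r,\,x_i+1/(2\alpha_ir)\}$, which keeps $0\le x\le r\mathbf 1$. We have $s\le v_{\rm P}/r^2\le1/(4\alpha^-\varepsilon^2)$. Together with (18), this gives $\|x(t+1)-Qx(t)\|_\infty=O(1/(\alpha^-\varepsilon^2))$. By (16), $\operatorname{osc}(x(t))=o(1)$ uniformly in $t$.

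If some $u_i$ ever equals $r$, then all opinions are at least $r-o(1)$ at that time. Otherwise, (18) gives $\pi^\top x(t+1)\ge(1-s)(\pi^\top x(t)+v_{\rm P}/r)$ for all $t$. Then $\liminf_t\pi^\top x(t)\ge(1-s)v_{\rm P}/(sr)\ge r-o(1)$, and the same conclusion follows. ∎

In particular, when $s=v_{\rm P}$, personal recommendations bring everybody to $1-o(1)$. No broadcast, however long it runs, brings the population beyond $\sqrt{v_{\rm B}/v_{\rm P}}+o(1)$.

## V. Numerical example

The following example can be checked by hand. Take $n=20$, $a_i=1/2$, and $W=\mathbf 1\mathbf 1^\top/20$. Nineteen agents have sensitivity $39\lambda$ and one has sensitivity $399\lambda$. The values

$$
D=\frac1\lambda\Big(\frac1{780},\dots,\frac1{780},\frac1{420}\Big),\qquad v=\frac{127}{218400\,\lambda},\qquad p=\Big(\frac1{38},\dots,\frac1{38},\frac12\Big)
$$

satisfy all constraints in (4) with equality, and they satisfy $q_i=2p_ib_i\alpha_iD_i$. Hence $v=v_{\rm B}$. The sensitive agent carries half of the dual weight, although its social influence is only $\pi_i=1/20$.

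As $\lambda\to\infty$, the times to reach level $\theta$ have the following leading terms.

| Policy | Time divided by $\lambda\theta^2$ |
|---|---|
| Optimal targeted | 163.4 |
| Optimal broadcast | 859.8 |
| Ramp designed as if all agents had sensitivity $\alpha^+$ | 1596 |

One agent thus makes personalization about $5.26$ times faster than the best broadcast. With stubbornness $s=v_{\rm P}$, the attainable opinion tends to $1$ under targeting and to about $0.436$ under broadcast.

## VI. Conclusion

For neutral initial opinions and sensitivities large compared with the weighted diameter and the mixing time, the value of personalization is $J(\pi)/\min_pJ(p)$. An open-loop ramp is an asymptotically optimal broadcast, because rejection spreads through the network before the recommender can profit from it. On large dense networks this mechanism can fail, and overshooting then provides a bounded head start.

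The sharp constants are asymptotic, and the exponent in Theorem 2 has not been optimized. The speed limit also relies on the feature of (1) that rejection pulls an agent towards neutrality. Optimal broadcasts for moderate sensitivities, for a known disagreeing initial state, and for agents who keep their opinion after a rejection remain open.

## Appendix: Properties of the influence function

Fix $i$, $x$, and $u$. Put $d=u-x$, $g=G_i(\alpha_id^2)$, and $\psi=ug$.

**(P1)** $1-g^2\ge2\alpha_id^2g^2$. This restates the upper bound in (2).

**(P2)** $g|d|\le(2\alpha_i)^{-1/2}$, and hence $|\psi|\le g|x|+(2\alpha_i)^{-1/2}$. This follows from (P1).

**(P3)** $\psi^2\le x^2+1/(2\alpha_i)$. Indeed, Cauchy–Schwarz gives $(x+d)^2\le\big(x^2+\frac1{2\alpha_i}\big)(1+2\alpha_id^2)$.

**(P4)** If $|x|\le M$, $\alpha_iM^2\ge2$, and $\alpha_iM|d|\ge4$, then $M-|\psi|\ge\frac M6\min\{1,\alpha_id^2\}$.

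To prove (P4), note that both $2M|d|$ and $d^2$ are at most $\alpha_id^2M^2/2$. Since $|u|\le M+|d|$,

$$
M^2-\psi^2\ge\frac{2\alpha_id^2M^2-2M|d|-d^2}{1+2\alpha_id^2}\ge\frac{\alpha_id^2M^2}{1+2\alpha_id^2}\ge\frac{M^2}{3}\min\{1,\alpha_id^2\}.
$$

Dividing by $M+|\psi|\le2M$ gives the claim.
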